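# Absence of long-range entanglement beyond logarithmic scales in random finite local-depth circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite local-depth circuits (FLDCs) have no barren plateaus for local costs under random initialization, and at special parameters they prepare topologically ordered states. We prove that the random circuits themselves are short-range entangled. For independent Haar-random blocks of bounded size, and more generally for Pauli-invariant scrambling blocks, the reduced state of any region is fixed by the blocks near it. The expected error, in relative entropy, is linear in the size of the region and decays exponentially with distance. If the blocks are spatially local in $d$ dimensions, the $N$-qubit output is therefore, with high probability, within $\varepsilon$ of a state prepared by $d+1$ layers of gates of diameter $O(\log(N/\varepsilon))$. This bounds the range of those gates, not their complexity, and the logarithm cannot be removed in general. The same conclusion holds for every spatially local Clifford FLDC, including the standard circuits for toric codes, when its blocks suffer independent Gaussian coherent errors of any fixed nonzero strength. It also holds for every nearest-neighbor architecture of Haar-random two-qubit gates, of any depth, in which each gate has gradient variance bounded below by a constant for some observable of unit norm.

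*Introduction.—* A variational ansatz must be trainable and must contain the target state. Deep random circuits fail the first requirement because of barren plateaus [1]. Shallow circuits avoid barren plateaus for local costs [2], but they fail the second requirement when the target is long-range entangled [3]. Zhang, Liu, and Zhang [4] identified a class in between. In a finite local-depth circuit (FLDC), each qubit meets a bounded number of gates, while the overall depth may grow with the system. They proved that a random FLDC has gradient variance of order one at every block that overlaps a local Hamiltonian term of order one. The class also contains sequential circuits for toric codes, string-nets, and fracton states [5–7].

These two properties concern different parameters. The gradient bound describes random circuits, whereas the long-range entangled examples are special points. Reference [4] set out to understand how barren plateaus and long-range entanglement are related, and a basic part of that question remains. Can large gradients and long-range entanglement both be typical of one ensemble?

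Earlier results do not decide this. Haag, Baccari, and Styliaris [8] showed that average correlations decay exponentially in random matrix product states and in two-dimensional isometric tensor networks [9]. They asked whether typical sequentially generated states have shallower preparations. In one dimension, short-range correlated matrix product states do [10]. In higher dimensions, decay of correlations is insufficient, as the toric code shows. Moreover, second-moment calculations control the Hilbert–Schmidt norm, and passing to the trace norm costs a factor exponential in the boundary of the region [8]. Related results for random circuits concern fixed observables [11,12], or the measured outputs of noisy circuits in restricted regimes [13].

In this Letter, we replace that exponential factor by a linear one, for every FLDC architecture with scrambling blocks. It follows that typical outputs of spatially local FLDCs are trivial beyond a logarithmic length. This answers the question of Ref. [8] in terms of the range of the preparation circuit, in every dimension and without a large-dimension assumption on the sites or bonds. We then show that weak coherent errors place every such Clifford FLDC in the same situation. Finally, for Haar-random nearest-neighbor gates, we show that no architecture escapes the conclusion while keeping constant gradients at all of its gates.

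*Basic setup.—* Let $|\psi\rangle=B_M\cdots B_1|\mathbf 0\rangle$ be a state of $N$ qubits. The blocks $B_k$ are independent random unitaries, each acting on at most $\beta$ qubits. The local depth $\chi$ is the largest number of blocks acting on one qubit. A block on $b$ qubits has the Pauli transition matrix

$$
p_k(Q,P)=\mathbb E\big[2^{-b}\operatorname{tr}(QB_kPB_k^\dagger)\big]^2 ,\tag{1}
$$

which is doubly stochastic. We call the block *$\kappa$-scrambling* if two conditions hold.

1. Its law, up to a phase, is invariant under left and right multiplication by Pauli strings.
2. $p_k(Q,P)\ge\kappa>0$ for all nonidentity Pauli strings $P$ and $Q$.

Haar-random blocks, uniformly random Clifford blocks, and all other Pauli-invariant 2-designs qualify with $\kappa=4^{-\beta}$.

We also use a quantity more flexible than $\chi$. A *wire* is a segment of a qubit line between consecutive blocks, or between a block and the input or output. For a set $\Gamma$ of blocks, let $n(\Gamma)$ count the wires entering $\Gamma$ from outside it. The *local cut* is

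$$
\nu=\max_q\ \min\{n(\Gamma):\Gamma\text{ contains all blocks acting on }q\}.
$$

Always $\nu\le\beta\chi$, but $\nu$ can stay bounded while $\chi$ diverges. Throughout, $K$ may be either of the constants

$$
K=(4^\beta/\kappa)^{\chi}\qquad\text{or}\qquad K=4^{\nu}\kappa^{-4^{\nu}},\qquad\text{and}\qquad \xi=K+1 .\tag{2}
$$

Upper bounds on $\chi$ and $\nu$ may be used in their place. Distances refer to any pseudometric in which two qubits sharing a block are at distance at most one. The graph distance defined by the blocks is one example, so no lattice is needed yet. Logarithms in entropies are natural.

*General upper bound.—* Let $\rho_A$ be the reduced state of $\psi$ on a set $A$ of qubits. Let $\bar\rho_A^{(r)}$ be its average over all blocks that are not contained in the $r$-neighborhood of $A$. Thus $\bar\rho_A^{(r)}$ depends only on the blocks inside that neighborhood.

**Theorem 1.** *Suppose the blocks are independent and $\kappa$-scrambling. For every set $A$ and integer $r\ge0$,*

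$$
\mathbb E\,D\big(\rho_A\,\big\|\,\bar\rho_A^{(r)}\big)\le 2K|A|\,e^{-r/\xi}.\tag{3}
$$

*If $\operatorname{dist}(A,A')>2r+1$, the mutual information satisfies*

$$
\mathbb E\,I(A:A')\le 2K\big(|A|+|A'|\big)\,e^{-r/\xi}.\tag{4}
$$

Complete proofs are in the Supplemental Material. The idea is to give an observer of $A$ extra information and then withdraw it. We first entangle the inputs near $A$ with reference qubits. The mutual information between these references and $A$ is at most $2|A|\ln2$. We then measure the references shell by shell, moving away from $A$, which restores product inputs.

Each measurement destroys the Pauli paths that start with $X$ or $Y$ on that input. Any path that touches a block on the same qubit can be extended back to the input at a constant cost in weight. This is the straight wire that gives large gradients in Ref. [4]. Here it shows that measuring one shell removes a fixed fraction of all the information passing through that shell. Second moments are used only on a patch of bounded size, where they are comparable to relative entropy [14]. The patches are combined by entropy inequalities, so no exponential factor in $|A|$ appears.

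*Short-range entanglement.—* Now place the qubits in $\mathbb R^d$, with each block of diameter at most one in the maximum norm. A *layer of range $\ell$* is a tensor product of arbitrary unitaries over a tiling of $\mathbb R^d$ by cubes of side $\ell$. Define

$$
\delta_\ell(\psi)=\inf_W\big\||\psi\rangle-W|\mathbf 0\rangle\big\|,
$$

where $W$ ranges over products of $d+1$ such layers, without ancillas.

**Theorem 2.** *Suppose the blocks are independent, $\kappa$-scrambling, and spatially local in this sense. For every integer $r\ge0$ and $\ell=2(d+1)(r+2)$,*

$$
\mathbb E\,\delta_\ell(\psi)\le 3\sqrt K\,N^{3/2}e^{-r/2\xi}.\tag{5}
$$

*In particular, for fixed $d$ and $K$, one has $\delta_\ell(\psi)\le\varepsilon$ with probability at least $1-\varepsilon$ for some $\ell=O(\log(N/\varepsilon))$.*

The proof applies Theorem 1 with $A$ equal to the entire exterior of a cube. Adding the blocks in the middle of the cube barely changes $\rho_A$, so a unitary on the cube reproduces their effect.

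Theorem 2 excludes topological order. Consider the event that $\psi$ has an orthogonal partner with the same marginals on all regions of diameter $L$, as a GHZ state or a state of a topological code does. For fixed $d$ and $K$, its probability is at most $O(N^2)e^{-\Omega(L)}$ (Corollary S5). For Haar blocks one may take $K=16^{\beta\chi}$, so the range remains $N^{o(1)}$ at inverse-polynomial error whenever $\beta\chi=o(\log N)$.

The theorem also holds, with ancillas, for random isometric tensor networks of any fixed qubit dimensions in which every tensor takes a fresh qubit (Corollary S6). A random Clifford ladder shows that the logarithmic range is necessary in general (Proposition S7).

*Instability of Clifford circuits.—* One might hope that a long-range entangled solution is at least surrounded by other such states. This fails at every Clifford point, including the toric-code solution used in Ref. [4].

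**Theorem 3.** *Let $B_k=C_kE_k$, where the $C_k$ are fixed Clifford blocks and the errors $E_k$ are independent. Suppose the law of each $E_k$ is invariant under conjugation by Pauli strings and satisfies condition 2. Then Eq. (4) holds, and so does Theorem 2 if the blocks are spatially local. The hypothesis holds, with $\kappa>0$ independent of $N$, in both of the following cases.*

*(a) $E_k=e^{isG_k}$, where the $G_k$ are independent standard Gaussian Hermitian matrices on at most $\beta$ qubits and $s>0$ is fixed.*

*(b) Each block is the two-qubit Cartan template of Ref. [4], with rotations $e^{-i\Omega_\mu\theta_\mu}$ at angles $\theta_\mu=\theta_\mu^*+\eta_\mu$. Here $\theta_\mu^*\in(\pi/4)\mathbb Z$, and the $\eta_\mu$ are independent with a fixed symmetric probability density.*

Case (b) includes arbitrarily small angle errors. It also includes the uniform initialization used in the numerical experiments of Ref. [4], without treating the template as a 2-design. The statement concerns the pure state at each typical realization of the errors, not the mixed state obtained by averaging them.

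Instability under tensor perturbations is known for the two-dimensional toric code [15], while a suitable tensor network for the three-dimensional code is stable [16]. Sequential circuits that resist noise have recently been designed in three and four dimensions [17]. Theorem 3 shows that, against the errors above, a spatially local unitary FLDC needs non-Clifford blocks to protect long-range entanglement, whatever the dimension.

*Beyond finite local depth.—* A different architecture might keep the gradient guarantee and still be typically long-range entangled. The following converse to the gradient bound of Ref. [4] rules this out for Haar-random nearest-neighbor gates.

**Theorem 4.** *Consider any sequence of independent Haar-random two-qubit gates on the edges of a graph of maximum degree $\Delta\ge2$. Suppose that for every gate there are a Pauli generator $\Omega$ on its qubits and a fixed observable $H$, with $\|H\|\le1$, such that*

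$$
\operatorname{Var}\big[\partial_\theta\langle H\rangle\big|_{\theta=0}\big]\ge v>0
$$

*when $e^{-i\Omega\theta}$ is inserted directly after that gate. Then*

$$
\nu\le n(4\Delta)^n,\qquad n=1+\big\lfloor\log_{5/4}\tfrac{8}{3v}\big\rfloor .\tag{6}
$$

*Hence, for nearest-neighbor gates on $\mathbb Z^d$, Theorems 1 and 2 hold with $K$ depending only on $v$ and $d$.*

The observable may differ from gate to gate and need not be local. Neither the global nor the local depth is restricted.

*Discussion.—* For the ensembles studied here, constant gradients and short-range entanglement have a common cause. Every block lies close to a fresh input. This keeps local signals large, and it also erases the influence of distant blocks. A gradient bound at random initialization therefore describes states that are trivial beyond logarithmic scales.

Our results do not say that training cannot leave this set, and they are consistent with the worst-case hardness of isometric tensor networks [18]. They also leave two quantitative questions. The gates in Theorem 2 act on regions of logarithmic diameter, and we do not show that they have short decompositions into two-qubit gates. Our bound on $\xi$ is exponential in $\chi$, and much larger in Theorem 4. A bound polynomial in $\chi$ would extend the conclusion, with polylogarithmic range, to all spatially local circuits of logarithmic local depth with scrambling blocks.

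---

# Supplemental Material

Section I fixes the entropy inequalities and the graph terminology. Section II proves the four theorems. Section III treats isometric tensor networks and the necessity of the logarithm.

## I. Preliminaries

We use data processing and joint convexity of relative entropy, and concavity of the entropy $S$. We also use $I(R:A)_\sigma\le D(\sigma\|\tau_R\otimes\tau_A)$ for every product state $\tau_R\otimes\tau_A$.

The Bures distance $\mathfrak b(\rho,\tau)=(2-2\|\sqrt\rho\sqrt\tau\|_1)^{1/2}$ is a metric. It satisfies

$$
\mathfrak b(\rho,\tau)^2\le-2\ln\|\sqrt\rho\sqrt\tau\|_1\le D(\rho\|\tau).\tag{S1}
$$

By Uhlmann's theorem [19], if two pure states have marginals $\rho$ and $\tau$ on $A$, then some unitary on the complement of $A$ brings one to distance $\mathfrak b(\rho,\tau)$ from the other.

For $\omega\ge0$ and a Hermitian operator $O$ supported on the support of $\omega$, define the Bogoliubov–Kubo–Mori norm

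$$
\|O\|_\omega^2=\int_0^\infty\operatorname{tr}\big[O(\omega+s)^{-1}O(\omega+s)^{-1}\big]\,ds .
$$

It comes from an inner product. We use two facts from Sec. 2.3 of Gao and Rouzé [14]. First, $\omega\le c\,\omega'$ implies $\|O\|_{\omega'}^2\le c\|O\|_\omega^2$. Second, for states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\tau$,

$$
D(\rho\|\tau)=\int_0^1(1-t)\,\|\rho-\tau\|^2_{(1-t)\tau+t\rho}\,dt .
$$

Together they give

$$
D(\rho\|\tau)\le\|\rho-\tau\|_\tau^2,\qquad\qquad
D(\rho\|\tau)\ge\frac{1}{2c}\|\rho-\tau\|_\omega^2\quad\text{if }\rho,\tau\le c\,\omega .\tag{S2}
$$

Rescaling the integration variable shows that, for every single-qubit Pauli operator $P$, including the identity,

$$
\big\|\tfrac12P^{\mathsf T}\otimes O\big\|^2_{\frac12 I\otimes\omega}=\|O\|_\omega^2 .\tag{S3}
$$

Next let $\Gamma$ be a set of blocks. A *run* of $\Gamma$ is a maximal nonempty sequence of consecutive blocks on one qubit line that all belong to $\Gamma$. Each run has one entering wire and one leaving wire. Thus $n(\Gamma)$ counts the runs, the entering wires, and the leaving wires alike. Two consequences are

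- $n(\Gamma\cup\Gamma')\le n(\Gamma)+n(\Gamma')$;
- deleting blocks from the circuit cannot increase $\nu$, because runs can only merge or disappear.

**Definition S1.** A *patch rooted at $q$* is a nonempty set $\Gamma$ of blocks, each of which can be reached from the input of $q$ by a forward path that passes only through blocks of $\Gamma$.

Such a patch contains the first block on $q$. Given any set $\Gamma$ containing that block, let $\Gamma'$ be the part of $\Gamma$ reachable from the input of $q$ within $\Gamma$. Then $\Gamma'$ is a patch. Every wire leaving $\Gamma'$ also leaves $\Gamma$, so

$$
n(\Gamma')\le n(\Gamma).\tag{S4}
$$

For a patch we set

$$
w(\Gamma)=\kappa^{\min\{|\Gamma|,\,4^{n(\Gamma)}\}},\qquad K(\Gamma)=4^{n(\Gamma)}/w(\Gamma).
$$

Every qubit $q$ that is acted on has a patch $\Gamma_q$, rooted at $q$ and containing all blocks on $q$, with $K(\Gamma_q)\le K$. For the first choice in Eq. (2), take exactly the blocks on $q$. For the second, take the reachable part of a minimizing set in the definition of $\nu$.

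## II. Theorems and Proofs

Until the proof of Theorem 3, all blocks are independent and $\kappa$-scrambling. By condition 1, the average of a block channel is complete depolarization of each of its qubits.

Let $\Gamma$ be a patch with $n=n(\Gamma)$. Regard its runs as $n$ separate qubits, and let $V$ be the time-ordered product of its blocks on these qubits. Write

$$
t_V(Q,P)=2^{-n}\operatorname{tr}(QVPV^\dagger),\qquad p_\Gamma(Q,P)=\mathbb E\,t_V(Q,P)^2 .
$$

We split $P=P_q\otimes P'$, where $P_q$ labels the input wire of the root.

**Lemma S1.** *The following statements hold.*

*(a) Distinct coefficients $t_V(Q,P)$ are orthogonal in expectation. The matrix $p_\Gamma$ is the time-ordered product of the block matrices $p_k$.*

*(b) Every nonzero entry of $p_\Gamma$ is at least $w(\Gamma)$.*

*(c) If $p_\Gamma(Q,P_q\otimes P')>0$ and $Q\ne I$, then $p_\Gamma(Q,X\otimes P')$ and $p_\Gamma(Q,Y\otimes P')$ are positive.*

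**Proof.** (a) Expand $t_V$ as a sum over Pauli labelings of the internal wires. Inserting a Pauli operator on any wire of the patch preserves the law of the blocks. It multiplies each labeling by a sign determined by the label of that wire. Hence two labelings that differ on any internal or boundary wire are orthogonal. Independence of the blocks gives the product formula. This is the usual orthogonality of Pauli paths [20].

(b) We use an argument from the theory of averaging processes [21]. Each $p_k$, extended to the $n$ runs, is block diagonal. Its diagonal blocks, which we call classes, are doubly stochastic and have all entries at least $\kappa$. Apply these matrices in turn to a unit coordinate vector.

If the current support is a union of classes, the step preserves the support and replaces entries by averages. The smallest positive entry then cannot decrease. Otherwise the support grows strictly, and the smallest positive entry falls by at most a factor $\kappa$. The second case occurs at most $\min\{|\Gamma|,4^n\}$ times.

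(c) A labeling has positive weight exactly when, at every block, the incoming labels are all identity if and only if the outgoing labels are. Take such a labeling with the given boundary labels. Since $Q\neq I$, some block has a nonidentity outgoing label.

Choose a forward path in $\Gamma$ from the root to that block. Give the root wire the label $X$ or $Y$, and replace every identity label on the other wires of the path by $X$. Every block on the path now has a nonidentity incoming label and a nonidentity outgoing label. No other block is affected, and no boundary label other than the root has changed. The new labeling therefore has positive weight. ∎

We now introduce the observer. Fix a set $A$ of outputs.

**Definition S2.** Let $\Lambda$ be a set of qubits, each acted on by some block. Entangle each input $q\in\Lambda$ maximally with a reference qubit $R_q$, and leave the other inputs in $|0\rangle$. Let $\sigma^\Lambda$ be the resulting state on $R_\Lambda A$. For a set $\Gamma$ of blocks, let $\sigma^\Lambda_\Gamma$ be its average over those blocks. Let $\mathcal Z_q$ dephase $R_q$ in the computational basis. Define

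$$
\begin{aligned}
\Phi(\Lambda)&=\mathbb E\,I(R_\Lambda:A)_{\sigma^\Lambda},\\
F^\Lambda(\Gamma)&=\mathbb E\,D(\sigma^\Lambda\|\sigma^\Lambda_\Gamma)=\mathbb E\,S(\sigma^\Lambda_\Gamma)-\mathbb E\,S(\sigma^\Lambda),\\
L_q(\Lambda)&=\mathbb E\,D(\sigma^\Lambda\|\mathcal Z_q\sigma^\Lambda)=\mathbb E\,S(\mathcal Z_q\sigma^\Lambda)-\mathbb E\,S(\sigma^\Lambda).
\end{aligned}
$$

Thus $F$ measures the influence of a set of blocks, and $L_q$ measures the loss caused by measuring one reference.

**Lemma S2.** *For $q\in\Lambda$, the following statements hold.*

*(a) $F^\Lambda(\Gamma)\le F^\Lambda(\Gamma\cup\Gamma')\le F^\Lambda(\Gamma)+F^\Lambda(\Gamma')$.*

*(b) $F^{\Lambda\setminus q}(\Gamma)\le F^\Lambda(\Gamma)$.*

*(c) $\Phi(\Lambda)-\Phi(\Lambda\setminus q)\ge L_q(\Lambda)$.*

**Proof.** (a) The entropy formula for $F$ gives

$$
F^\Lambda(\Gamma\cup\Gamma')-F^\Lambda(\Gamma)=\mathbb E\,D(\sigma^\Lambda_\Gamma\|\sigma^\Lambda_{\Gamma\cup\Gamma'})\ge0 .
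$$

The two arguments are the averages over $\Gamma$ of $\sigma^\Lambda$ and $\sigma^\Lambda_{\Gamma'}$. Joint convexity bounds this difference by $F^\Lambda(\Gamma')$.

(b) We have

$$
\mathcal Z_q\sigma^\Lambda=\tfrac12\sum_{z=0,1}|z\rangle\langle z|\otimes\sigma^{\Lambda\setminus q,z},\tag{S5}
$$

where $\sigma^{\Lambda\setminus q,z}$ is obtained with input $|z\rangle$ on $q$. The same identity holds after averaging over $\Gamma$. An input $X$ can be absorbed into the first block on $q$ without changing its law. Hence the pair $(\sigma^{\Lambda\setminus q,z},\sigma_\Gamma^{\Lambda\setminus q,z})$ has the same law for both values of $z$. Data processing under $\mathcal Z_q$ proves the claim.

(c) Equation (S5) gives $L_q(\Lambda)=\ln2+\mathbb E S(\sigma^{\Lambda\setminus q})-\mathbb ES(\sigma^\Lambda)$. The references are maximally mixed, so

$$
\Phi(\Lambda)-\Phi(\Lambda\setminus q)=L_q(\Lambda)+\mathbb ES\big((\sigma^\Lambda)_A\big)-\mathbb ES\big((\sigma^{\Lambda\setminus q})_A\big).
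$$

The last difference is nonnegative by Eq. (S5) and concavity. ∎

The next lemma is the central estimate. Its constant does not depend on $A$, on $\Lambda$, or on the rest of the circuit.

**Lemma S3.** *If $\Gamma$ is a patch rooted at $q\in\Lambda$, then*

$$
F^\Lambda(\Gamma)\le K(\Gamma)\,L_q(\Lambda).\tag{S6}
$$

**Proof.** Condition on all blocks outside $\Gamma$. Write $\sigma=\sigma^\Lambda$, $\bar\sigma=\sigma^\Lambda_\Gamma$, $n=n(\Gamma)$, and $w=w(\Gamma)$. The state $\bar\sigma$ is now fixed.

The tensor network for $\sigma$ is linear in the channel of $V$. Therefore

$$
\sigma=\sum_{Q,P}t_V(Q,P)\,O_{Q,P}.\tag{S7}
$$

Here $O_{Q,P}$ is obtained by removing the patch, closing its $i$th entering wire with $\operatorname{tr}(P_i\,\cdot)$, and feeding $Q_i/2$ into its $i$th leaving wire. This identity remains valid when a path leaves the patch and later returns. The operators $O_{Q,P}$ do not depend on $V$, and $O_{I,I}=\bar\sigma$. Also $t_V(I,I)=1$, while every other coefficient with $P=I$ or $Q=I$ vanishes.

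Insert independent uniform Pauli operators on the $n$ entering wires. Their average keeps only the $(I,I)$ term of Eq. (S7). Thus $\bar\sigma$ is an average of $4^n$ states, one of which is $\sigma$, and so $\sigma\le4^n\bar\sigma$.

Each term of Eq. (S7) can be isolated by a signed average over Pauli insertions on the entering and leaving wires. Every state in that average is also at most $4^n\bar\sigma$. Hence $O_{Q,P}$ is supported on the support of $\bar\sigma$ whenever $p_\Gamma(Q,P)>0$.

The root wire is maximally entangled with $R_q$ and enters the patch directly. Consequently

$$
O_{Q,P_q\otimes P'}=\tfrac12P_q^{\mathsf T}\otimes O'_{Q,P'},\qquad \bar\sigma=\tfrac12I\otimes\bar\sigma',
$$

where the first factor acts on $R_q$. This has three consequences.

- We have $\mathcal Z_q\bar\sigma=\bar\sigma$, so $\mathcal Z_q\sigma\le4^n\bar\sigma$.
- The map $\mathcal Z_q$ removes exactly the terms of Eq. (S7) with $P_q\in\{X,Y\}$.
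- By Eq. (S3), the number $a(Q,P')=\|O_{Q,P_q\otimes P'}\|^2_{\bar\sigma}$ does not depend on $P_q$.

Let $\mathcal A$ be the set of pairs $(Q,P')$ such that $Q\ne I$ and $p_\Gamma(Q,P_q\otimes P')>0$ for some $P_q$. By Lemma S1(a), and because the rows of $p_\Gamma$ sum to one,

$$
\mathbb E\|\sigma-\bar\sigma\|_{\bar\sigma}^2=\sum_{\mathcal A}a(Q,P')\sum_{P_q}p_\Gamma(Q,P_q\otimes P')\le\sum_{\mathcal A}a(Q,P').
$$

By all three parts of Lemma S1,

$$
\mathbb E\|\sigma-\mathcal Z_q\sigma\|_{\bar\sigma}^2=\sum_{\mathcal A}a(Q,P')\sum_{P_q\in\{X,Y\}}p_\Gamma(Q,P_q\otimes P')\ge2w\sum_{\mathcal A}a(Q,P').
$$

Combining these bounds with Eq. (S2) gives

$$
\mathbb E\,D(\sigma\|\bar\sigma)\le\frac1{2w}\,\mathbb E\|\sigma-\mathcal Z_q\sigma\|_{\bar\sigma}^2\le\frac{4^n}{w}\,\mathbb E\,D(\sigma\|\mathcal Z_q\sigma).
$$

Averaging over the remaining blocks proves the lemma. ∎

**Proposition S4.** *Let $T_1,\dots,T_{r+1}$ be disjoint sets of qubits. Put $\Lambda_j=T_j\cup\dots\cup T_{r+1}$ and $\Lambda_{r+2}=\varnothing$. Suppose every $q\in\Lambda_1$ is the root of a patch $\Gamma_q$ with $K(\Gamma_q)\le K$, and let $\mathcal G_j\subseteq\bigcup_{q\in T_j}\Gamma_q$. Suppose that, for $1\le j\le r$, the state $\sigma^{\Lambda_{j+1}}_{\mathcal G_j}$ is always a product between the references and $A$. Then*

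$$
F^\varnothing(\mathcal G_{r+1})\le2K|A|\,e^{-r/(K+1)} .
$$

**Proof.** Remove the qubits of $T_j$ from $\Lambda_j$ one at a time. At each removal, apply Lemma S2(c), then Lemma S3, then Lemma S2(b). Summing and using Lemma S2(a), we obtain

$$
K\big[\Phi(\Lambda_j)-\Phi(\Lambda_{j+1})\big]\ge\sum_{q\in T_j}F^{\Lambda_{j+1}}(\Gamma_q)\ge F^{\Lambda_{j+1}}(\mathcal G_j).\tag{S8}
$$

For $j\le r$, the product hypothesis gives $F^{\Lambda_{j+1}}(\mathcal G_j)\ge\Phi(\Lambda_{j+1})$. Hence

$$
\Phi(\Lambda_{j+1})\le\frac{K}{K+1}\,\Phi(\Lambda_j).
$$

Initially $\Phi(\Lambda_1)\le2|A|\ln2\le2|A|$. Finally, Eq. (S8) at $j=r+1$ gives $F^\varnothing(\mathcal G_{r+1})\le K\Phi(\Lambda_{r+1})$. The claim follows from $K/(K+1)\le e^{-1/(K+1)}$. ∎

**Proof of Theorem 1.** Let $T_j$ consist of the qubits that are acted on by some block and satisfy $j-1<\operatorname{dist}(q,A)\le j$. Let $\mathcal G_j$ be the set of blocks acting on $T_j$, and use the patches $\Gamma_q$ from Sec. I.

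Averaging $\mathcal G_j$ replaces its blocks by single-qubit depolarizing channels. No remaining block joins a qubit at distance at most $j-1$ to a qubit at distance greater than $j$. The references of $\Lambda_{j+1}$ are therefore uncorrelated with $A$, and Proposition S4 applies.

For the same reason, once $\mathcal G_{r+1}$ has been averaged, the state on $A$ does not depend on the other blocks outside the $r$-neighborhood. Thus $\sigma^\varnothing_{\mathcal G_{r+1}}=\bar\rho_A^{(r)}$, which proves Eq. (3).

If $\operatorname{dist}(A,A')>2r+1$, no block meets both $r$-neighborhoods. Then $\bar\rho^{(r)}_{A\cup A'}$ is a product between $A$ and $A'$. Equation (3) for $A\cup A'$ gives Eq. (4). ∎

**Proof of Theorem 2.** We use a colored covering, as in local constructions of Gibbs states [22]. Put $g=2(r+2)$, so that $\ell=(d+1)g$. For each color $c\in\{0,\dots,d\}$, tile space by half-open cubes with corners in $cg(1,\dots,1)+\ell\mathbb Z^d$.

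Each coordinate of a point is at distance less than $g/2$ from the walls of at most one color. There are $d$ coordinates and $d+1$ colors. So every qubit lies in some colored cube at distance at least $r+2$ from its exterior. Assign each qubit to such a cube, and assign each block to the cube of one of its qubits. At most $N$ cubes receive blocks.

List these cubes in order of color. Let $\psi_i$ be the output of the circuit that keeps only the blocks assigned to the first $i$ cubes, in their original time order. Then $\psi_0=|\mathbf 0\rangle$, and the last state is $\psi$. Deleting blocks increases neither $\chi$ nor $\nu$, so Theorem 1 applies to all these circuits with the same $K$.

Fix $i$, and let $A$ be the set of qubits outside the $i$th cube. Every qubit of a block added at step $i$ is at distance at least $r+1$ from $A$. These blocks do not touch the $r$-neighborhood of $A$. Hence the circuits for $\psi_{i-1}$ and $\psi_i$ have the same averaged marginal $\bar\rho_A^{(r)}$.

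Equations (3) and (S1), Jensen's inequality, and the triangle inequality now give

$$
\mathbb E\,\mathfrak b\big((\psi_{i-1})_A,(\psi_i)_A\big)\le2\big(2KNe^{-r/\xi}\big)^{1/2}.
$$

Uhlmann's theorem supplies a unitary $W_i$ on the $i$th cube for which $\|\psi_i-W_i\psi_{i-1}\|$ equals this Bures distance. The errors of successive steps add. Unitaries of the same color form one layer, so the ordered product of all $W_i$ has $d+1$ layers. Summing over at most $N$ steps and using $2\sqrt2<3$ proves Eq. (5). The last assertion follows from Markov's inequality. ∎

**Corollary S5.** *In the setting of Theorem 2, the probability that some state orthogonal to $\psi$ has the same marginals as $\psi$ on all regions of diameter at most $2(d+1)\ell$ is at most $5\sqrt K N^2e^{-r/2\xi}$.*

**Proof.** Let $\psi'$ be such a state. Suppose that $\phi=W|\mathbf 0\rangle$ has $d+1$ layers of range $\ell$ and that $\|\psi-\phi\|=\delta$. The commuting projectors $\pi_i=W|1\rangle\langle1|_iW^\dagger$ have supports of diameter at most $2(d+1)\ell$ and annihilate $\phi$. Therefore

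$$
\langle\psi'|\pi_i|\psi'\rangle=\langle\psi|\pi_i|\psi\rangle\le\delta^2 .
$$

Since $I-|\phi\rangle\langle\phi|\le\sum_i\pi_i$, we get $|\langle\psi'|\phi\rangle|^2\ge1-N\delta^2$. Orthogonality gives $|\langle\psi'|\phi\rangle|^2\le\delta^2$. Thus $\delta_\ell(\psi)\ge(N+1)^{-1/2}$, and Markov's inequality applied to Eq. (5) finishes the proof. ∎

**Proof of Theorem 3.** Define $\tilde B_k=Q_kC_kE_kP_k$, where $P_k$ and $Q_k$ are independent uniform Pauli strings on the block. These blocks satisfy condition 1. Their transition matrices are those of the $E_k$ with permuted nonidentity rows, so they also satisfy condition 2. Theorems 1 and 2 apply to their output $\tilde\psi$.

We move the Pauli operators to the end of the circuit. Put $\Pi_0=I$ and define

$$
J_k=P_k\Pi_{k-1},\qquad E_k'=J_k^\dagger E_kJ_k,\qquad \Pi_k=Q_kC_kJ_kC_k^\dagger .
$$

Then $\tilde B_k\Pi_{k-1}=\Pi_kC_kE_k'$. Each $J_k$ and $\Pi_k$ is a Pauli string, up to a phase, and is independent of the errors. Conditional on all $P_k$ and $Q_k$, the $E_k'$ are therefore independent and have the same laws as the $E_k$.

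It follows that $\tilde\psi=\Pi_M\psi'$, where $\psi'$ has the law of $\psi$. A product of single-qubit unitaries changes neither mutual information nor $\delta_\ell$. This proves the first assertion.

In case (a), invariance under Pauli conjugation follows from unitary invariance of the Gaussian ensemble. In case (b), the rotations at the angles $\theta^*_\mu$ are Clifford gates. Moving them to the left expresses $E_k$ as a product of Pauli rotations with angles $\pm\eta_\mu$. Pauli conjugation changes only the signs of these angles and so preserves their joint law.

In both cases, $\operatorname{tr}(QE_kPE_k^\dagger)$ is a real-analytic function of the random parameters. For nonidentity $P$ and $Q$ it is not identically zero, because the parametrization covers all unitaries up to a phase. It is therefore nonzero almost everywhere, and its second moment is positive. There are finitely many block sizes, Pauli pairs, and patterns of $\theta^*$ modulo $2\pi$. The minimum of these second moments gives the required $\kappa>0$. ∎

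**Proof of Theorem 4.** We use the random-walk description of second moments from Refs. [23,24]. Qubits on which no gate acts can be discarded. Insert an independent Haar-random single-qubit unitary on every input. It can be absorbed into the first gate on that qubit, so the laws of the derivatives are unchanged. Fix a gate $B$, and let $\rho$ be the state directly after it.

*Step 1: a large gradient forces a large purity.* Let $\mathsf S$ denote the swap of two copies of a qubit. The two-copy average of each input is $\frac23(I/4)+\frac13(\mathsf S/2)$. The two-copy average of a gate fixes $I\otimes I$ and $\mathsf S\otimes\mathsf S$, and acts on the mixed products as

$$
I\otimes\mathsf S,\ \ \mathsf S\otimes I\ \longmapsto\ \tfrac25\,(I\otimes I+\mathsf S\otimes\mathsf S).\tag{S9}
$$

Consequently $\mathbb E\rho^{\otimes2}$ is a probability mixture of products that have $\mathsf S/2$ on a random set $\mathcal S$ and $I/4$ elsewhere. For Pauli strings $P,P'$ and a qubit $a$, this gives

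$$
\mathbb E\big[\operatorname{tr}(P\rho)\operatorname{tr}(P'\rho)\big]=\delta_{PP'}\Pr[\operatorname{supp}P\subseteq\mathcal S],\qquad
\mathbb E\operatorname{tr}\rho_a^2=\tfrac12+\tfrac32\Pr[a\in\mathcal S].
$$

Evolve $H$ backward to this time and write it as $\sum_Ph_PP$. The coefficients are independent of $\rho$ and satisfy $\sum_Ph_P^2\le1$. The derivative is $\sum_Ph_P\operatorname{tr}(\rho\,i[\Omega,P])$. The nonzero commutators are $\pm2$ times distinct Pauli strings, each nontrivial on a qubit of $B$. Hence $v\le4\Pr[a\in\mathcal S]$ for one qubit $a$ of $B$, and

$$
\mathbb E\operatorname{tr}\rho_a^2-\tfrac12\ge\tfrac38v .\tag{S10}
$$

*Step 2: a large purity forces a small patch.* Evolve the swap on $a$ backward using Eq. (S9). A trajectory records the wires that carry a swap, and we call these wires occupied. A gate with exactly one occupied outgoing wire is a *split*. At a split, the incoming wires become both occupied or both empty, each choice having weight $2/5$. Other gates leave the occupation unchanged.

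If a trajectory $\gamma$ has $m(\gamma)$ splits and $u(\gamma)$ occupied inputs, it contributes $(2/5)^{m(\gamma)}$ to the purity. For a maximally mixed input it would contribute $(2/5)^{m(\gamma)}2^{-u(\gamma)}$, and the total would be $1/2$. Subtracting and using Eq. (S10),

$$
\tfrac38v\le\sum_{\gamma:\,u(\gamma)>0}(2/5)^{m(\gamma)}\le\max_{\gamma:\,u(\gamma)>0}(4/5)^{m(\gamma)} .
$$

The last step uses $\sum_\gamma2^{-m(\gamma)}=1$. Thus some trajectory has an occupied input $q$ and at most $n-1$ splits.

Let $\Gamma$ be the set of gates whose incoming wires are occupied in this trajectory. A wire leaving $\Gamma$ is either the empty outgoing wire of a split or the wire $a$ after $B$. Therefore $n(\Gamma)\le n$.

Every gate of $\Gamma$ has an occupied outgoing wire. Following occupied wires forward from $q$ thus gives a path within $\Gamma$ that ends at $B$. By Eq. (S4), $B$ belongs to a patch rooted at $q$ with at most $n$ entering wires.

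*Step 3: there are few such patches.* Repeatedly add to the patch any gate whose two incoming wires both come from the patch. This preserves reachability and does not increase the number of entering wires. Call the resulting patch closed.

To count closed patches with root $q$, scan the gates in time order. Mark the input of $q$ and every wire coming out of a gate of the patch. A gate with no marked incoming wire is outside the patch, and a gate with two is inside. A gate with exactly one presents a binary choice. Including it uses an entering wire, and excluding it uses a leaving wire. There are at most $2n$ such choices, so there are at most $4^n$ closed patches with root $q$ and at most $n$ entering wires.

Each patch involves at most $n$ qubits, and they form a connected set in the graph. A patch containing a gate on a given qubit therefore has its root within distance $n-1$ of that qubit. There are at most $\Delta^n$ such roots.

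By Step 2, all gates on the given qubit are covered by at most $(4\Delta)^n$ of these patches. Their union has at most $n(4\Delta)^n$ entering wires, which proves Eq. (6). On $\mathbb Z^d$, take $\Delta=2d$, $\kappa=1/15$, and the second constant in Eq. (2). ∎

## III. Isometric Tensor Networks and the Logarithmic Range

Orient the nearest-neighbor bonds of a finite subset of $\mathbb Z^d$ without directed cycles. At each site, apply an independent Haar-random unitary to the incoming bond qubits and at least one fresh qubit in $|0\rangle$. Divide its outputs between the outgoing bonds and the physical qubits of the site. Suppose each unitary acts on at most $\beta$ qubits. This defines a random isometric tensor network state $\psi$.

**Corollary S6.** *Add one ancilla register per bond, located at the site where the bond starts. Let $N$ count the physical and ancilla qubits. Then $\psi\otimes|0\cdots0\rangle$ satisfies Eq. (5) with $K=16^\beta$.*

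**Proof.** Any subset of the sites defines a subnetwork as follows. Bonds from absent sites are supplied in $|0\rangle$, and bonds to absent sites are stored in their ancilla registers. All unused registers remain in $|0\rangle$. The empty subnetwork gives $|\mathbf 0\rangle$, and the full one gives $\psi\otimes|0\cdots0\rangle$. Each present block is a patch rooted at one of its fresh qubits, with $K(\Gamma)\le16^\beta$.

Let $A$ consist of all registers outside a cube. Form $T_j$ by choosing one fresh qubit at each present site at distance $j$ from the sites outside the cube. Let $\mathcal G_j$ consist of the blocks at those sites. Wires join only neighboring sites, so averaging $\mathcal G_j$ separates the deeper references from $A$. Proposition S4 gives

$$
\mathbb E\,D(\rho_A\|\sigma^\varnothing_{\mathcal G_{r+1}})\le2KNe^{-r/\xi}.
$$

The averaged state is unchanged when sites at distance at least $r+2$ are added. Now add the sites cube by cube, using the covering in the proof of Theorem 2. The same application of Uhlmann's theorem at each of at most $N$ steps gives Eq. (5). ∎

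**Proposition S7.** *Apply independent uniformly random two-qubit Clifford gates to the pairs $(1,2),(2,3),\dots,(N-1,N)$ of a chain, in that order. There is a constant $c>0$ such that, with probability tending to one, $\delta_\ell(\psi)>0.7$ for all $\ell\le c\ln N$.*

**Proof.** Consider $k+2$ consecutive gates. Suppose they are the identity, a fixed gate that maps $|00\rangle$ to a Bell pair, $k-1$ swaps, and the identity. The output then contains a Bell pair on two qubits at distance $k$. This event has probability $c_0^{k+2}$ for an absolute constant $c_0>0$.

There are $\lfloor(N-1)/(k+2)\rfloor$ disjoint stretches of this length, and they are independent. If $k=\lfloor c_1\ln N\rfloor$ with $c_1>0$ sufficiently small, at least one realizes the event with probability tending to one.

A state prepared by two layers of range $\ell<k/4$ has a product marginal on these two qubits. A product state has squared overlap at most $1/2$ with a Bell pair. Hence $\delta_\ell(\psi)\ge(2-\sqrt2)^{1/2}>0.7$, and any $c<c_1/4$ suffices. ∎

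## References

[1] J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush, and H. Neven, Nat. Commun. **9**, 4812 (2018).

[2] M. Cerezo, A. Sone, T. Volkoff, L. Cincio, and P. J. Coles, Nat. Commun. **12**, 1791 (2021).

[3] S. Bravyi, M. B. Hastings, and F. Verstraete, Phys. Rev. Lett. **97**, 050401 (2006).

[4] H.-K. Zhang, S. Liu, and S.-X. Zhang, *Absence of barren plateaus in finite local-depth circuits with long-range entanglement*, Phys. Rev. Lett. **132**, 150603 (2024), arXiv:2311.01393.

[5] K. J. Satzinger *et al.*, Science **374**, 1237 (2021).

[6] T. Soejima *et al.*, Phys. Rev. B **101**, 085117 (2020).

[7] X. Chen *et al.*, *Sequential quantum circuits as maps between gapped phases*, Phys. Rev. B **109**, 075116 (2024).

[8] D. Haag, F. Baccari, and G. Styliaris, *Typical correlation length of sequentially generated tensor network states*, PRX Quantum **4**, 030330 (2023), arXiv:2301.04624.

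[9] M. P. Zaletel and F. Pollmann, Phys. Rev. Lett. **124**, 037201 (2020).

[10] D. Malz, G. Styliaris, Z.-Y. Wei, and J. I. Cirac, Phys. Rev. Lett. **132**, 040404 (2024).

[11] A. Angrisani *et al.*, *Classically estimating observables of noiseless quantum circuits*, arXiv:2409.01706.

[12] A. A. Mele *et al.*, *Noise-induced shallow circuits and absence of barren plateaus*, arXiv:2403.13927.

[13] B. Go, H. Jeong, C. Oh, and Y. Lim, *On the complexity of random circuit sampling under general single-qubit noise*, arXiv:2612.34989.

[14] L. Gao and C. Rouzé, *Complete entropic inequalities for quantum Markov chains*, Arch. Ration. Mech. Anal. **245**, 183 (2022), arXiv:2102.04146.

[15] X. Chen, B. Zeng, Z.-C. Gu, I. L. Chuang, and X.-G. Wen, Phys. Rev. B **82**, 165119 (2010).

[16] D. J. Williamson, C. Delcamp, F. Verstraete, and N. Schuch, *On the stability of topological order in tensor network states*, arXiv:2012.15346.

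[17] K. Gattinger, J. Boesl, M. McGinley, M. Knap, and F. Pollmann, *Noise-resilient sequential circuits for generating quantum order*, arXiv:2609.13383.

[18] D. Malz and R. Trivedi, *Computational complexity of isometric tensor network states*, arXiv:2402.07975.

[19] A. Uhlmann, Rep. Math. Phys. **9**, 273 (1976).

[20] D. Aharonov, X. Gao, Z. Landau, Y. Liu, and U. Vazirani, *A polynomial-time classical algorithm for noisy random circuit sampling*, in Proceedings of STOC 2023.

[21] J. Lorenz, *A stabilization theorem for dynamics of continuous opinions*, Physica A **355**, 217 (2005).

[22] F. G. S. L. Brandão and M. J. Kastoryano, Commun. Math. Phys. **365**, 1 (2019).

[23] A. M. Dalzell, N. Hunter-Jones, and F. G. S. L. Brandão, PRX Quantum **3**, 010333 (2022).

[24] J. C. Napp, *Quantifying the barren plateau phenomenon for a model of unstructured variational ansätze*, arXiv:2203.06174.
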